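# MINIMAX REGRET BOUNDS FOR NON-CONVEX ONLINE-WITHIN-ONLINE META LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Online-Within-Online (OWO) meta learning, a learner meets $T$ tasks one after another and processes the $m$ losses of each task sequentially. We study this problem for bounded, possibly non-convex losses on an arbitrary action space. Guan & Xiong (2024) obtained the task-averaged regret bound $O((\frac{\log T}{T}+V)\sqrt m)$, where $V^2$ is the Jensen–Shannon divergence of the comparator distributions. Their result needs an upper bound $D^2$ on certain KL-divergences, a positive lower bound on them, and a bound on the corresponding $\chi^2$-divergences. We first remove the last two assumptions and improve the bound to $O((\frac1T+V)\sqrt m)$. More precisely, for losses in $[0,1]$, an algorithm that knows none of $T,V,D$ has regret at most
$$\sqrt{\frac m2}\left((1+o_T(1))\,V\sqrt{1+\frac{D^2-V^2}{\log T}}+\frac{8D}{T}\right).$$
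We then design a second algorithm that never observes the comparators and attains the same leading term against all comparator sequences simultaneously. Finally, we prove matching lower bounds for large $m$. They determine the minimax regret of both problems up to universal factors, and show that the leading term is exact, constant included.

## 1 Introduction

Meta learning uses experience from earlier tasks to make later tasks easier (Baxter, 2000). In its OWO form, both the tasks and the data inside each task arrive sequentially (Alquier et al., 2017; Denevi et al., 2019). Performance is measured by the regret averaged over tasks, which should be small when the tasks are similar.

A standard approach is to meta learn the initialization and step size of a within-task algorithm (Khodak et al., 2019). For non-convex losses, that algorithm is usually Exponentially Weighted Aggregation (EWA) (Balcan et al., 2021). To our knowledge, the best bound for general bounded losses is $O((\frac{\log T}{T}+V)\sqrt m)$, due to Guan & Xiong (2024, Thm 3). It leaves three issues open. (1) Its hidden constant involves a $\chi^2$-divergence, which is at least exponential in the KL-divergence, and it blows up if one comparator is very close to its initialization. (2) It covers only the comparator sequence that is fed to the algorithm. (3) It comes with no lower bound.

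We resolve all three. The regret turns out to be governed by
$$W^2=\Big(1-\frac{V^2}{\log T}\Big)V^2+\frac{V^2}{\log T}\,D^2 .$$
This is a convex combination of the complexity $V^2$ under perfect transfer and the complexity $D^2$ without transfer. The weight $V^2/\log T$ appears because each comparator can put about that much mass on actions that no earlier task pointed to.

Our contributions are three-fold. **(1)** In the setting of Guan & Xiong (2024, Thm 3), and under fewer assumptions, we replace $\log T/T$ by $1/T$ and lower the constant in front of $V$ from $2$ to $1/\sqrt2+o_T(1)$ for fixed $D$ (Theorem 2). **(2)** We obtain a bound with the same leading term $W$ for all comparator sequences at once (Theorem 3). **(3)** We prove that both bounds are minimax optimal (Theorem 4).

## 2 Related Work

**Regret Bounds for OWO Meta Learning.** Khodak et al. (2019) tune convex online algorithms by running online learners on their regret bounds. Balcan et al. (2021) extend this to piecewise Lipschitz losses. The closest work is Guan & Xiong (2024), from which we take the setting, the task similarity, and the averaged initialization of Algorithm 2. Our Follow-The-Leader (FTL) rule for the step size also comes from this line of work. For finitely many experts, Abernethy et al. (2007) compete with a small pool shared by the tasks. Meunier & Alquier (2021) learn the prior of EWA for exp-concave losses, with an overhead linear in the number of experts. Khodak et al. (2023) and Li et al. (2026) treat bandit feedback. Our bounds do not depend on the size of the action space.

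**Parameter-Free Regret Bounds for a Single Task.** Regret $O(\sqrt{m(1+\mathrm{KL})})$ is achievable without tuning (Chernov & Vovk, 2010; Orabona & Pál, 2016), also on general spaces (Negrea et al., 2021). Recent refinements include Freund et al. (2026). The additive constant in such bounds is paid on every task, so they do not vanish with $V$. Our within-task algorithm combines known devices:

- mixtures of step sizes (Chernov & Vovk, 2010; Koolen & van Erven, 2015);
- the NormalHedge potential (Chaudhuri et al., 2009);
- discrete derivatives of potentials (Luo & Schapire, 2014);
- implicit normalization (Audibert & Bubeck, 2009).

The prior update of Algorithm 3 is in the spirit of Soft-Bayes (Orseau et al., 2017).

## 3 Preliminary

Let $\Theta$ be a measurable space and $\mathcal P(\Theta)$ its set of probability distributions. We write $\langle\rho,f\rangle=\int f\,\mathrm d\rho$ and $g(x)=x\log x-x+1$, so that $\mathrm{KL}(\rho\|\mu)=\langle\mu,g(\mathrm d\rho/\mathrm d\mu)\rangle$. Throughout, $T\ge2$ and
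$$L=\log T,\qquad L_t=1+\log t,\qquad \omega=\frac{\log(2+L)}{L}.$$
The letter $C$ denotes a universal constant that may change from line to line.

**Online-Within-Online Meta Learning.** The learner is given $m$, $M$ and an initial distribution $\pi$. In round $i$ of task $t$ it plays $\rho_{ti}\in\mathcal P(\Theta)$, then observes a measurable loss $\ell_{ti}:\Theta\to[0,M]$. Its task-averaged regret against comparators $\rho_1^*,\dots,\rho_T^*$ is
$$\bar R_{T,m}=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\rho_{ti}-\rho_t^*,\ell_{ti}\rangle .$$
The comparators are *revealed* if $\rho_t^*$ becomes available at the end of task $t$, as in Guan & Xiong (2024). They are *hidden* if the learner sees only the losses.

**Task Similarity.** Put $\bar\rho_0=\pi$ and $\bar\rho_t=\frac1t\sum_{s\le t}\rho_s^*$. For every $\mu\in\mathcal P(\Theta)$ we have the standard identity
$$\sum_{s\le t}\mathrm{KL}(\rho_s^*\|\mu)=\sum_{s\le t}\mathrm{KL}(\rho_s^*\|\bar\rho_t)+t\,\mathrm{KL}(\bar\rho_t\|\mu).\tag{1}$$
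The task similarity is $V^2=\min_\mu\frac1T\sum_t\mathrm{KL}(\rho_t^*\|\mu)=\frac1T\sum_t\mathrm{KL}(\rho_t^*\|\bar\rho_T)$. For a number $D\ge1$ we use one of two conditions:
$$\text{(I)}\quad\max_t\mathrm{KL}(\rho_t^*\|\bar\rho_{t-1})\le D^2,\qquad\qquad\text{(II)}\quad\frac1T\sum_t\mathrm{KL}(\rho_t^*\|\pi)\le D^2 .$$
We always have $V^2\le L$, since $\rho_t^*\le T\bar\rho_T$. We also have $V\le D$, by Proposition 2 below under (I) and by Eq. (1) under (II). Define
$$\Gamma=1+\frac{D^2-V^2}{L},\qquad W=V\sqrt\Gamma .$$
On the range $V^2\le\min\{L,D^2\}$, the quantity $W$ is non-decreasing in $V$, and
$$V\le W\le D,\qquad \frac{V^2(L+D^2)}{2L}\le W^2\le\frac{V^2(L+D^2)}{L}.\tag{2}$$

## 4 Regret Upper Bounds for Non-Convex Online Meta Learning

We first give a within-task framework shared by both meta algorithms. It replaces the step size of EWA by a measure over step sizes. Call a finite measure $\nu$ on $\mathbb R$ *admissible* if $\nu((0,\infty))>0$ and $\int e^{uy}\nu(\mathrm du)<\infty$ for all $y$. For $0\le i\le m$, let
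$$\Phi_i(y)=\int e^{uy-u^2i/(2m)}\,\nu(\mathrm du),\qquad \phi_i(y)=\inf_{y'\ge y}\Phi_i(y').$$

**Algorithm 1** (Within-task algorithm). Input: $\mu\in\mathcal P(\Theta)$ and an admissible $\nu$. Set $h=2/\sqrt m$ and $y_0\equiv0$. For each round $i\in[m]$:

1. For $c\in\mathbb R$, let $w_i^c=\big[\phi_i(y_{i-1}+hc)-\phi_i(y_{i-1}+hc-h)\big]/h$.
2. Let $c_i$ be the smallest $c$ with $\langle\mu,w_i^c\rangle=1$, and play $\rho_i=w_i^{c_i}\mu$.
3. Observe $\ell_i$ and set $y_i=y_{i-1}+h(c_i-\ell_i/M)$.

When $\nu$ is a point mass, this is EWA. Denote the normalized regret by $r(\rho)=\frac{2}{M\sqrt m}\sum_{i}\langle\rho_i-\rho,\ell_i\rangle$.

**Theorem 1** *Algorithm 1 is well defined, and for every $\rho\in\mathcal P(\Theta)$,*
$$r(\rho)\le\nu(\mathbb R)+\langle\rho,y_m\rangle-\langle\mu,\phi_m(y_m)\rangle .$$

Adding a Gaussian to a point mass lets the analysis split the comparator's density in two. One part is charged as in EWA, and the other at a rate that does not involve the step size.

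**Proposition 1** *Let $\nu=\lambda^{-1}\delta_\lambda+\epsilon\,\mathcal N(0,\sigma^2)$ with $\lambda,\epsilon>0$ and $\sigma\ge1$, and let $\kappa=1+\sigma^{-2}$. For every $\rho=x\mu$ and every bounded measurable $z\ge0$,*
$$r(\rho)\le\epsilon+\Big\langle\mu,\ \frac{g(z)}\lambda+\frac{\lambda z}2+|x-z|\sqrt{2\kappa\log\big(1+2\sigma|x-z|/\epsilon\big)}\Big\rangle.\tag{3}$$
*If $\lambda=\epsilon=\sigma=1$, then*
$$r(\rho)\le\tfrac32+4\sqrt{\mathrm{KL}(\rho\|\mu)+3}.\tag{4}$$

**Table 1:** Task-averaged regret divided by $M\sqrt m$, up to universal factors. The quantities $G$ and $B$ are defined in Remark 1.

| Work | Comparators | Assumptions | Upper bound | Matching lower bound |
|---|---|---|---|---|
| Guan & Xiong (2024) | revealed | (I), $G<\infty$, $B>0$ | $V+\min\{\frac{G^2L}{VT},G\sqrt{\frac LT}\}+\frac{D^7L}{B^6T}$ | none |
| Theorem 2 | revealed | (I) | $V+\frac{DV}{\sqrt{\log T}}+\frac DT$ | Theorem 4 |
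| Theorem 3 | hidden | (II) | $V+\frac{DV}{\sqrt{\log T}}+\frac D{\sqrt T}$ | Theorem 4 |

### 4.1 Regret Bounds for Revealed Comparators

Earlier analyses charge task $t$ the divergence $K_t=\mathrm{KL}(\rho_t^*\|\bar\rho_{t-1})$ and then bound the meta regret $\sum_tK_t-TV^2$. That step brings in the $\chi^2$-divergence and a factor $\log T$. We instead charge $J_1=0$ and
$$J_t=\mathrm{KL}(\rho_t^*\|\bar\rho_t)+(t-1)\,\mathrm{KL}(\bar\rho_{t-1}\|\bar\rho_t),\qquad t\ge2 .$$
These charges incur no meta regret, and they behave like KL-divergences as long as density ratios stay below $t$.

**Proposition 2** *We have $\sum_{t\le T}J_t=TV^2$. Moreover, let $t\ge2$, $\mu=\bar\rho_{t-1}$ and $\rho_t^*=x\mu$. Then:*

*(a) $J_t\le K_t$, and $J_t\le t\log t-(t-1)\log(t-1)\le L_t$.*

*(b) $\langle\mu,(x-1)^2/(x+1)\rangle\le2J_t$.*

*(c) For $A\ge1$, the numbers $j=\langle\mu,g(\min\{x,A\})\rangle$ and $q=\langle\mu,(x-A)_+\rangle$ satisfy*
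$$j+q\log A\le\Big(1+\frac A{t-1}\Big)J_t,\qquad J_t\le j+q\log t .$$

**Algorithm 2** (Meta learning with revealed comparators). Set $S_0=Q_0=0$. For each task $t=1,2,\dots$:

1. Set $\lambda_t=\sqrt{2S_{t-1}/Q_{t-1}}$ if $S_{t-1}>0$, and $\lambda_t=t^{-2}$ otherwise.
2. Set $\epsilon_t=t^{-2}+L_t^{-2}\sqrt{S_{t-1}/t}$.
3. Run Algorithm 1 with $\mu=\bar\rho_{t-1}$ and $\nu=\lambda_t^{-1}\delta_{\lambda_t}+\epsilon_t\,\mathcal N(0,L_t^2)$.
4. Receive $\rho_t^*$. Set $b_t=1+(K_t-J_t)/L_t$, $S_t=S_{t-1}+J_t$ and $Q_t=Q_{t-1}+b_t$.

Combining Propositions 1–2 gives our main result.

**Theorem 2** *Under condition (I), with $\gamma=\min\{1,D^2/L\}$, Algorithm 2 satisfies*
$$\bar R_{T,m}\le M\sqrt{\frac m2}\left((1+C\gamma\omega)\,V\sqrt{1+\frac{D^2-V^2}{\log T}}+\frac{8D}T\right).\tag{5}$$
*In particular, if $\log T\ge D^2$, then $\bar R_{T,m}\le M\sqrt m\,\big((1+C\omega)V+6D/T\big)$.*

**Remark 1** Guan & Xiong (2024, Thm 3) assume (I), $\max_t\chi^2(\rho_t^*\|\bar\rho_{t-1})\le G^2$ and $\min_tK_t\ge B^2>0$. Their bound is
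$$M\sqrt m\left(2V+\min\Big\{\frac{G^2(L+1)}{VT},\,2G\sqrt{\frac{L+1}T}\Big\}+\frac{D^7(L+1)}{4TB^6}\right).\tag{6}$$
Theorem 2 improves it in three ways.

**(1)** It involves neither $G$ nor $B$.

**(2)** Its additive term is $O(D/T)$ uniformly in $V$. That of Eq. (6) is of order $\log T/T$ for fixed $V$, and of order $\sqrt{\log T/T}$ as $V\to0$.

**(3)** Take $D^2=\max\{1,\max_tK_t\}$. Once $T$ exceeds a universal constant, Eq. (5) is at most Eq. (6) on *every* instance. To see this, let $L\ge23$ and $1+C\omega\le\sqrt2$. Then Eq. (5) is at most $M\sqrt m(W+6D/T)$, and $6D/T$ is at most the last term of Eq. (6) because $B\le D$. If $D^2\le3L$, then $W\le2V$. Otherwise $\mathrm{KL}\le\log(1+\chi^2)$ gives $G^2\ge e^{D^2}-1\ge TD^2$, so the minimum in Eq. (6) is at least $D\ge W$.

### 4.2 Regret Bounds for Hidden Comparators

Hidden comparators cannot be averaged, so we update the initialization with the final potential instead. Given $\lambda,\eta>0$, let $N$ be a Poisson variable with mean $\eta/\lambda$, and set
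$$\nu=\eta^{-1}\big(\mathrm{Law}(\lambda N)+T^{-1}\delta_{\eta T}\big).$$
The base learner $\mathcal B(\lambda,\eta)$ starts from $\pi_1=\pi$. On task $t$ it runs Algorithm 1 with $(\pi_t,\nu)$ and reaches a final state $y_{tm}$. It then sets $\pi_{t+1}\propto\Phi_m(y_{tm})\,\pi_t$.

**Proposition 3** *For any comparators, let $H=\mathrm{KL}(\bar\rho_T\|\pi)$ and $\bar r=\frac2{M\sqrt m}\bar R_{T,m}$. The learner $\mathcal B(\lambda,\eta)$ satisfies*
$$\bar r\le\frac{V^2}\lambda+\frac\lambda2+\frac{H+1}{\eta T}+C\eta\Big(1+\frac{TV^2}L\Big).\tag{7}$$
*If $\eta=2L/(\lambda T)$, it also satisfies*
$$\bar r\le\frac{(1+C\omega)V^2+2L/T}\lambda+\frac\lambda2\Big(1+\frac{H+1}L\Big).\tag{8}$$

**Algorithm 3** (Meta learning with hidden comparators). Input: $T$.

1. For each pair $(a,d)$ of positive integers, run one learner $\mathcal B(\lambda,\eta)$ and call its plays $\rho_{ti}^{a,d}$.
   - If $a\le L$, use $\lambda=\sqrt{2a/T}$ and $\eta=\sqrt{d/T}$.
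   - If $a>L$, use $\lambda=\sqrt{2a/(T(1+d/L))}$ and $\eta=2L/(\lambda T)$.
2. Run one copy of Algorithm 1 on the set of pairs, with horizon $Tm$, prior $\frac1{a(a+1)d(d+1)}$, measure $\nu=\delta_1+\mathcal N(0,1)$, and losses $\langle\rho_{ti}^{a,d},\ell_{ti}\rangle$.
3. Play the resulting mixture of the $\rho_{ti}^{a,d}$.

**Theorem 3** *Simultaneously for all $D\ge1$ and all comparator sequences satisfying (II), Algorithm 3 has*
$$\bar R_{T,m}\le M\sqrt{\frac m2}\left((1+C\omega)W+\frac{CD}{\sqrt T}+C\min\Big\{W,\sqrt{\frac{\log T}T}\Big\}\right).$$

**Remark 2** **(1)** The comparators in Theorem 3 may be chosen after all $Tm$ losses are known. **(2)** For Dirac comparators, Eq. (6) is vacuous as soon as a new optimum appears (Guan & Xiong, 2024, Remark B.1). Theorem 3 covers Dirac comparators at atoms of $\pi$. If $\pi$ is uniform on a finite $\Theta$ with $|\Theta|\ge3$, then $D^2=\log|\Theta|$, and $V^2$ is the empirical entropy of the task optima.

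## 5 Regret Lower Bounds for Non-Convex Online Meta Learning

In this section $\Theta=[0,1]$ and $\pi$ is uniform. For randomized learners, regret means expected regret.

**Theorem 4** *Let $0<V^2\le\min\{L,D^2\}$. In each of the following cases, every learner suffers the stated regret on some instance with task similarity at most $V$.*

*(a) With revealed comparators, under either (I) or (II):*
$$\bar R_{T,m}\ge M\sqrt{\frac m2}\;W\Big(1+\frac{2L^2\Gamma}{mV^2}\Big)^{-1/2}.$$

*(b) With revealed comparators, under (I):* $\ \bar R_{T,m}\ge M\sqrt{\frac m2}\,\frac DT\big(1+\frac{2D^2}m\big)^{-1/2}$.

*(c) With hidden comparators, under (II):* $\ \bar R_{T,m}\ge M\sqrt{\frac m2}\,\frac D{\sqrt T}\big(1+\frac{2D^2}{mT}\big)^{-1/2}$.

Let $\mathcal R^{\rm rev}$ be the minimax regret with revealed comparators that satisfy (I) and have task similarity at most $V$. Define $\mathcal R^{\rm hid}$ likewise with hidden comparators and (II). Since $L^2\Gamma/V^2\ge D^2$, Theorems 2–4 and Eq. (2) give the following.

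**Corollary 1** *If $m\ge L^2\Gamma/V^2$, then up to universal factors,*
$$\mathcal R^{\rm rev}\asymp M\sqrt m\Big(V+\frac{DV}{\sqrt{\log T}}+\frac DT\Big),\qquad\mathcal R^{\rm hid}\asymp M\sqrt m\Big(V+\frac{DV}{\sqrt{\log T}}+\frac D{\sqrt T}\Big).$$
*Let $T\to\infty$ and $mV^2/(L^2\Gamma)\to\infty$, with $V$ and $D$ free to vary. If $VT/\sqrt L\to\infty$, then $\mathcal R^{\rm rev}=(1+o(1))M\sqrt{m/2}\,W$. If $V\sqrt{T/L}\to\infty$, the same holds for $\mathcal R^{\rm hid}$.*

**Remark 3** For fixed $0<V<D$ and $m\ge L^4$, Theorems 2 and 4 also identify the second-order term:
$$\mathcal R^{\rm rev}=M\sqrt{\frac m2}\,V\Big(1+\frac{D^2-V^2}{2\log T}+O\Big(\frac{\log\log T}{\log^2T}\Big)\Big).$$
So under a KL condition alone, the regret is within a constant factor of its limit up to an $O(1/T)$ term. The limit itself is approached at rate exactly $1/\log T$.

## 6 Conclusion

We determined the minimax task-averaged regret of OWO meta learning with bounded losses and KL task similarity. Its leading term is $M\sqrt{m/2}\,V\sqrt{1+(D^2-V^2)/\log T}$. The additive term has order $M\sqrt m\,D/T$ for revealed comparators and $M\sqrt m\,D/\sqrt T$ for hidden ones. These guarantees are information-theoretic: our algorithms integrate over $\Theta$, as EWA does, and Algorithm 3 aggregates countably many learners. Efficient implementations and the minimax regret for small $m$ remain open.

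## References

J. Abernethy, P. Bartlett, and A. Rakhlin. Multitask learning with expert advice. In *COLT*, 2007.

P. Alquier, T. T. Mai, and M. Pontil. Regret bounds for lifelong learning. In *AISTATS*, 2017.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

M.-F. Balcan, M. Khodak, D. Sharma, and A. Talwalkar. Learning-to-learn non-convex piecewise-Lipschitz functions. In *NeurIPS*, 2021.

J. Baxter. A model of inductive bias learning. *JAIR*, 12:149–198, 2000.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In *NeurIPS*, 2009.

A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. In *UAI*, 2010.

G. Denevi, D. Stamos, C. Ciliberto, and M. Pontil. Online-within-online meta-learning. In *NeurIPS*, 2019.

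Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

J. Guan and H. Xiong. Improved regret bounds for non-convex online-within-online meta learning. In *ICLR*, 2024.

M. Khodak, M.-F. Balcan, and A. Talwalkar. Adaptive gradient-based meta-learning methods. In *NeurIPS*, 2019.

M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, and Z. S. Wu. Meta-learning adversarial bandit algorithms. In *NeurIPS*, 2023.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

H. Li, J. Xu, and Z. Xie. Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits. arXiv:2609.09907, 2026.

H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. In *NeurIPS*, 2014.

D. Meunier and P. Alquier. Meta-strategy for learning tuning parameters with guarantees. arXiv:2102.02504, 2021.

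J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *NeurIPS*, 2021.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *NeurIPS*, 2016.

L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT*, 2017.

# APPENDIX

## A Proofs for the Within-Task Framework

**Proof of Theorem 1.** By scaling, take $M=1$. The function $\phi_i(y)=\inf_{v\ge0}\Phi_i(y+v)$ is finite, convex, non-negative and non-decreasing. It grows at least exponentially at $+\infty$. Hence $\phi_i(y)-\phi_i(y-h)$ is continuous and non-negative, with limit $0$ at $-\infty$ and limit $\infty$ at $+\infty$. Since $y_{i-1}$ is bounded, $c\mapsto\langle\mu,w_i^c\rangle$ is continuous with the same limits. So $c_i$ exists.

We claim that for all real $y$ and $c$,
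$$(1-c)\,\phi_i(y+hc)+c\,\phi_i(y+hc-h)\le\phi_{i-1}(y).\tag{9}$$
For $c\in[0,1]$, Hoeffding's lemma gives
$$(1-c)e^{uhc}+ce^{uh(c-1)}\le e^{u^2h^2/8}=e^{u^2/(2m)}.$$
So for every $y'\ge y$, the left side of Eq. (9) is at most
$$(1-c)\Phi_i(y'+hc)+c\,\Phi_i(y'+hc-h)\le\Phi_{i-1}(y'),$$
and we take the infimum over $y'$. For $c\notin[0,1]$, the left side is the value at $y$ of a secant line of $\phi_i$ over an interval that does not contain $y$. By convexity it is at most $\phi_i(y)\le\phi_{i-1}(y)$. This proves the claim.

Write $w_i=w_i^{c_i}$. By convexity, $\ell_i\in[0,1]$ and Eq. (9),
$$\phi_i(y_i)\le\phi_i(y_{i-1}+hc_i)-h\ell_iw_i\le\phi_{i-1}(y_{i-1})+h(c_i-\ell_i)w_i .$$
Integrating against $\mu$ and summing over $i$ gives
$$h\sum_i(\langle\rho_i,\ell_i\rangle-c_i)\le\phi_0(0)-\langle\mu,\phi_m(y_m)\rangle .$$
Now add $h\sum_i(c_i-\langle\rho,\ell_i\rangle)=\langle\rho,y_m\rangle$ and use $\phi_0(0)\le\nu(\mathbb R)$. □

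**Proof of Proposition 1.** Here $\nu(\mathbb R)=1/\lambda+\epsilon$ and
$$\Phi_m(y)=\frac1\lambda e^{\lambda y-\lambda^2/2}+\frac\epsilon{\sigma\sqrt\kappa}e^{y^2/(2\kappa)} .$$
For $x\ge0$ we have $xy-\phi_m(y)\le\sup_{y'}\{xy'-\Phi_m(y')\}$. Write $x=z+v$ and maximize the two parts separately. The first part gives
$$\sup_y\Big\{zy-\frac1\lambda e^{\lambda y-\lambda^2/2}\Big\}=\frac{g(z)-1}\lambda+\frac{\lambda z}2 .$$
At the maximizer $y$ of the second part $vy-\frac\epsilon{\sigma\sqrt\kappa}e^{y^2/(2\kappa)}$, the number $s=y^2/\kappa$ satisfies $se^s=(\kappa\sigma v/\epsilon)^2$. Since $e^s-1\le se^s$ and $\kappa\le2$, we get $s\le2\log(1+2\sigma|v|/\epsilon)$. The maximum is at most $|v|\sqrt{\kappa s}$. Theorem 1 now gives Eq. (3).

Suppose next that $\sigma\le t$ and $\epsilon\ge t^{-2}$ for some integer $t\ge1$, and take $z=1$. Then
$$1+2\sigma|x-1|/\epsilon\le3t^3\max\{1,x\}.$$
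With $K=\mathrm{KL}(\rho\|\mu)$ we have $\langle\mu,x(\log x)_+\rangle\le K+1/e$, so
$$\big\langle\mu,(x+1)\log(3t^3\max\{1,x\})\big\rangle\le2\log(3t^3)+2(K+1/e)\le2(K+3L_t).$$
Let $\Delta=\langle\mu,(x-1)^2/(x+1)\rangle$. By Cauchy–Schwarz and $\kappa\le2$,
$$r(\rho)\le\epsilon+\lambda/2+\sqrt{8\Delta(K+3L_t)}.\tag{10}$$
Taking $t=1$ and using $\Delta\le2$ gives Eq. (4). □

## B Proofs of the Regret Bound for Revealed Comparators

**Proof of Proposition 2.** Apply Eq. (1) to the first $t-1$ comparators with reference $\bar\rho_t$. This shows that $J_t$ is the increment of $\sum_{s\le t}\mathrm{KL}(\rho_s^*\|\bar\rho_t)$ from $t-1$ to $t$. Hence $\sum_tJ_t=TV^2$.

Since $\mathrm d\bar\rho_t/\mathrm d\mu=(x+t-1)/t$, we have $J_t=\langle\mu,f_t(x)\rangle$ with
$$f_t(x)=x\log x-(x+t-1)\log\frac{x+t-1}t .$$
This function satisfies
$$f_t(1)=f_t'(1)=0,\qquad f_t'\le\log t,\qquad f_t''(x)=\frac{t-1}{x(x+t-1)} .$$
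Comparing second derivatives gives $f_2\le f_t\le g$.

(a) The first bound follows from $f_t\le g$. The second follows from $\rho_t^*\le t\bar\rho_t$ and $\bar\rho_{t-1}\le\frac t{t-1}\bar\rho_t$.

(b) The value $f_2(x)$ is $x+1$ times the KL-divergence between the Bernoulli laws with means $\frac x{x+1}$ and $\frac12$. Pinsker's inequality gives $f_2(x)\ge\frac{(x-1)^2}{2(x+1)}$.

(c) The function $g(\min\{x,A\})+(x-A)_+\log A$ is continuously differentiable on $(0,\infty)$. It and its derivative vanish at $1$. Its second derivative is $\mathbf 1\{x<A\}/x\le(1+\frac A{t-1})f_t''(x)$, which gives the first inequality. The second follows from $f_t(x)\le g(\min\{x,A\})+(x-A)_+\log t$. □

**Proof of Theorem 2.** Let $r_t$ be the normalized regret on task $t$ against $\rho_t^*$. It suffices to show
$$\sum_tr_t\le\sqrt2\,(1+C\gamma\omega)\,TW+11D.\tag{11}$$
By Proposition 2, $S_T=TV^2$, $b_t\ge1$ and $Q_t\ge t$.

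*Step 1: a bound for every task.* Eq. (4) gives $r_1\le9.5D$. For $t\ge2$, put $\hat\lambda_t=\sqrt{2S_{t-1}/Q_{t-1}}$. Eq. (10) and Proposition 2(b) give
$$r_t\le\epsilon_t+\tfrac12t^{-2}+e_t,\qquad e_t=\tfrac12\hat\lambda_t+4\sqrt{J_t(K_t+3L_t)}.\tag{12}$$
Splitting the sum at $\sqrt T$ shows that $\sum_{t\le T}t^{-1/2}L_t^{-2}\le C\sqrt T/L^2$. Therefore
$$r_1+\sum_{t\ge2}\big(\epsilon_t+\tfrac12t^{-2}\big)\le11D+CTV/L^2.\tag{13}$$

Fix a universal $T_0$ such that $L\ge4$ and $L-8\log L\ge L/2$ for all $T\ge T_0$. If $T<T_0$, then $\sum_te_t\le CV\sqrt{L+D^2}\le CTW$ by Eq. (2), and $\gamma\omega$ is bounded away from zero. So Eq. (11) holds. From now on let $T\ge T_0$, in which case $\gamma\ge1/L$ and $\gamma\omega\ge L^{-2}$.

Put $n=T/L^6\ge2$. Call task $t$ *regular* if
$$t>n,\qquad J_t<S_t/n,\qquad b_t<Q_t/n .$$

*Step 2: irregular tasks.* Every irregular $t\ge2$ belongs to one of three sets. We use $K_t+3L_t\le C(L+D^2)$ for the first two.

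- $I_1=\{2\le t\le n\}$. Here $\hat\lambda_t\le\sqrt{2S_T/(t-1)}$, so $\sum_{I_1}\hat\lambda_t\le2\sqrt{2nS_T}$. Cauchy–Schwarz gives $\sum_{I_1}\sqrt{J_t}\le\sqrt{nS_T}$.

- $I_2=\{t>n:J_t\ge S_t/n\}$. Here $Q_{t-1}\ge n/2$, so $\hat\lambda_t\le2\sqrt{J_t}$. Also $\sqrt{J_t}\le2\sqrt n(\sqrt{S_t}-\sqrt{S_{t-1}})$, so $\sum_{I_2}\sqrt{J_t}\le2\sqrt{nS_T}$.

- $I_3=\{t>n:b_t\ge Q_t/n\}$. Along $I_3$, the numbers $Q_{t-1}$ are at least $n/2$ and grow by a factor of at least $(1-1/n)^{-1}$ each time. Summing a geometric series gives $\sum_{I_3}\hat\lambda_t\le4\sqrt{nS_T}$. Next, $J_t\le L_t$ gives $K_t+3L_t\le4L_tb_t$. If $s=\max I_3$, then
$$\sum_{I_3}L_tb_t\le L_sQ_s\le nL_sb_s\le n(L_s+D^2).$$
By Cauchy–Schwarz, $\sum_{I_3}\sqrt{J_t(K_t+3L_t)}\le C\sqrt{nS_T(L+D^2)}$.

Together with Eq. (2), these estimates give
$$\sum_{t\ge2\text{ irregular}}e_t\le C\sqrt{nS_T(L+D^2)}=\frac{CTV\sqrt{L+D^2}}{L^3}\le\frac{CTW}{L^2}.\tag{14}$$

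*Step 3: one regular task.* Fix a regular $t$. Then $S_{t-1}>0$, so $\lambda_t=\hat\lambda_t$. Let
$$A=n/L^2,\qquad\Lambda=\log A=L-8\log L,\qquad\kappa=1+L_t^{-2}.$$
Take $\mu,x,j,q$ as in Proposition 2(c). Since $t-1\ge n/2$,
$$j+q\Lambda\le(1+2L^{-2})J_t,\qquad j\ge J_t-qL.\tag{15}$$
Thus $q\le\min\{1,4J_t/L\}$, which gives $q\le J_t$ and $q\le4\gamma$.

Put $u=(x-A)_+$ and $k=\langle\mu,u\log(1+2L_tu/\epsilon_t)\rangle$. Apply Eq. (3) with $z=\min\{x,A\}$, followed by Cauchy–Schwarz and the AM–GM inequality:
$$r_t-\epsilon_t\le\frac j{\lambda_t}+\frac{\lambda_t(1-q)}2+\sqrt{2\kappa qk}\le\frac{j+q\Lambda}{\lambda_t}+\frac{\lambda_t}2\Big(1-q+\frac{\kappa k}\Lambda\Big).\tag{16}$$

We now bound $k$. Where $u>0$, we have
$$1+2L_tu/\epsilon_t\le x(1+2L_t/\epsilon_t),\qquad u\log x\le g(x)-g(A)+u .$$
With $E=1+\log(1+2L_t/\epsilon_t)$, Eq. (15) therefore gives
$$k\le K_t-j+qE\le K_t-J_t+qL+qE .$$
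Suppose $q>0$. Regularity gives $S_{t-1}\ge(n-1)J_t\ge nq/2$, so $\epsilon_t\ge\sqrt{q/2}\,/(L^3L_t^2)$. Hence $E\le C\log L+\log(1/q)$. Since $q\log(1/q)\le q\log L+1/L$, we obtain $qE\le C\gamma\log L$. This also holds when $q=0$.

Both $\kappa L_t/\Lambda$ and $\kappa L/\Lambda$ are at most $1+C\omega$. Moreover, $L_t\ge L/2$ gives $b_t-1\le\min\{b_t,2D^2/L\}\le2\gamma b_t$. It follows that
$$1-q+\frac{\kappa k}\Lambda\le1+\frac{\kappa L_t}\Lambda(b_t-1)+q\Big(\frac{\kappa L}\Lambda-1\Big)+\frac{\kappa qE}\Lambda\le(1+C\gamma\omega)\,b_t .$$
Substituting this and Eq. (15) into Eq. (16) yields
$$r_t\le\epsilon_t+(1+C\gamma\omega)\Big(\frac{J_t}{\lambda_t}+\frac{\lambda_tb_t}2\Big).\tag{17}$$

*Step 4: summing over regular tasks.* The sequence $\Psi_t=\sqrt{2S_tQ_t}$ is non-decreasing. For regular $t$,
$$\Psi_t=\frac{S_t}{\lambda_{t+1}}+\frac{\lambda_{t+1}Q_t}2,\qquad\Psi_{t-1}\le\frac{S_{t-1}}{\lambda_{t+1}}+\frac{\lambda_{t+1}Q_{t-1}}2 .$$
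Regularity also places $\lambda_t/\lambda_{t+1}$ between $(1-1/n)^{1/2}$ and $(1-1/n)^{-1/2}$. Hence
$$\sum_{t\text{ regular}}\Big(\frac{J_t}{\lambda_t}+\frac{\lambda_tb_t}2\Big)\le\frac{\sum_{t\text{ regular}}(\Psi_t-\Psi_{t-1})}{\sqrt{1-1/n}}\le(1+CL^{-2})\,\Psi_T.\tag{18}$$

The numbers $K_t-J_t$ lie in $[0,D^2]$ and sum to at most $T(D^2-V^2)$. Splitting at $t=n$,
$$Q_T\le T+nD^2+\frac{T(D^2-V^2)}{L-6\log L}\le(1+C\gamma\omega)\,T\Gamma ,$$
where we used $D^2\le L\Gamma$ and $\Gamma-1\le\gamma\Gamma$. Thus $\Psi_T\le\sqrt2(1+C\gamma\omega)TW$. Eqs. (12)–(14), (17) and (18) now give Eq. (11).

The last claim of the theorem holds because $W\le\sqrt2\,V$ when $D^2\le L$. □

## C Proofs of the Regret Bound for Hidden Comparators

We use the Donsker–Varadhan inequality: $\log\langle\mu,e^f\rangle\ge\langle\rho,f\rangle-\mathrm{KL}(\rho\|\mu)$ for every $\rho$-integrable $f$.

**Proof of Proposition 3.** Since $\nu$ is supported on $[0,\infty)$, we have $\phi_m=\Phi_m$. Put $F=\eta\Phi_m$ and $Z_t=\langle\pi_t,F(y_{tm})\rangle$. Theorem 1 and $1-Z_t\le-\log Z_t$ give
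$$r_t\le\frac{1/T-\log Z_t}\eta+\langle\rho_t^*,y_{tm}\rangle .$$
By the update rule and Donsker–Varadhan,
$$\sum_t\log Z_t=\log\Big\langle\pi,\prod_tF(y_{tm})\Big\rangle\ge\sum_t\langle\bar\rho_T,\log F(y_{tm})\rangle-H .$$
Let $x_t=\mathrm d\rho_t^*/\mathrm d\bar\rho_T$, which takes values in $[0,T]$. Define the convex function $\psi(x)=\sup_y\{xy-\eta^{-1}\log F(y)\}$. Then
$$\bar r\le\frac{H+1}{\eta T}+\frac1T\sum_t\langle\bar\rho_T,\psi(x_t)\rangle.\tag{19}$$
Note that $\langle\bar\rho_T,x_t\rangle=1$ and $\frac1T\sum_t\langle\bar\rho_T,g(x_t)\rangle=V^2$.

Let $\alpha=\eta/\lambda$. We have $\mathrm{KL}(\mathrm{Poi}(\alpha x)\|\mathrm{Poi}(\alpha))=\alpha g(x)$. Donsker–Varadhan, applied to the Poisson part of $F$, gives
$$\log F(y)\ge\eta xy-\frac{\lambda^2}2(\alpha x+\alpha^2x^2)-\alpha g(x).$$
The atom at $\eta T$ gives $\log F(y)\ge\eta Ty-\eta^2T^2/2-L$. Hence
$$\psi(x)\le\frac{g(x)}\lambda+\frac{\lambda x}2+\frac{\eta x^2}2,\qquad\psi(T)\le\frac{\eta T^2}2+\frac L\eta.\tag{20}$$

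The ratio
$$\frac{g(x)}{(x-1)^2}=\int_0^1\frac{1-s}{1+s(x-1)}\,\mathrm ds$$
is decreasing in $x$. So $(x-1)^2\le CTg(x)/L$ on $[0,T]$. Together with Eqs. (19)–(20), this proves Eq. (7).

Now let $\eta=2L/(\lambda T)$, and put $A=T/L$. Then $A>e$ for every integer $T\ge2$, and
$$\tau:=\frac{L+1}{\log A-1}\le1+C\omega .$$
We claim that on $[0,T]$,
$$\psi(x)\le\tau g(x)/\lambda+\lambda x/2+\eta x.\tag{21}$$

For $x\le A$, the same monotonicity gives $(x-1)^2\le Ag(x)/(\log A-1)$. Thus
$$\frac{\eta x^2}2\le\eta x+\frac{g(x)}{\lambda(\log A-1)} .$$
Eq. (21) follows from Eq. (20) and $\log A\le L+1$.

For $A<x\le T$, write $x=(1-s)+sT$ with $s\in[0,1]$. Convexity and Eq. (20) give
$$\psi(x)\le(1-s)\frac{\lambda+\eta}2+sT\Big(\frac L\lambda+\frac\lambda2\Big)\le\frac{xL}\lambda+\frac{\lambda x}2+\eta x .$$
Eq. (21) follows because $g(x)\ge x(\log A-1)$.

Substituting Eq. (21) into Eq. (19) proves Eq. (8). □

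**Proof of Theorem 3.** Fix the comparators. Eq. (1) gives $H\le D^2-V^2$. Consider the base learner with $a=\lfloor TV^2\rfloor+1$ and $d=\lfloor H\rfloor+2\le3D^2$.

If $a\le L$, then Eq. (7) gives
$$\bar r\le\sqrt{2a/T}+C\sqrt{d/T}\le\sqrt2\,W+CD/\sqrt T .$$

If $a>L$, put $P=\sqrt{a(1+d/L)/(2T)}$. Eq. (8) gives $\bar r\le P(2+C\omega+2L/a)$. We have $\sqrt{a/T}\le V+T^{-1/2}$ and $1+d/L\le\min\{\Gamma(1+2/L),\,CD^2\}$. Therefore
$$2P\le\sqrt2\,(1+1/L)W+\frac{CD}{\sqrt T},$$
$$\frac{PL}a\le\min\Big\{P,\sqrt{\frac{L+d}T}\Big\}\le C\min\Big\{W,\sqrt{\frac LT}\Big\}+\frac{CD}{\sqrt T}.$$

Finally, apply Eq. (4) with horizon $Tm$ to the point mass at $(a,d)$. It shows that aggregation increases $\bar r$ by at most $C\sqrt{(1+\log a+\log d)/T}$. Since $\log a\le\min\{TV^2,2L\}$, this is at most $C\min\{W,\sqrt{L/T}\}+CD/\sqrt T$. Multiplying by $M\sqrt m/2$ completes the proof. □

## D Proofs of the Lower Bounds

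**Proof of Theorem 4.** As in the classical lower bound for expert advice (Cesa-Bianchi & Lugosi, 2006), we use random binary losses. Index the first $Tm$ binary digits of $\theta$ as $\beta_{ti}(\theta)$. Draw independent fair bits $\xi_{ti}$ and set
$$\ell_{ti}(\theta)=M\cdot\mathbf 1\{\beta_{ti}(\theta)\ne\xi_{ti}\}.$$
In all constructions below, whatever the learner has seen before round $(t,i)$ is independent of $\xi_{ti}$. Its expected loss is therefore $M/2$ in each round. The constraints on the comparators will hold for every $\xi$. So it suffices to bound the regret averaged over $\xi$.

For $k>0$, define
$$s_k=\sqrt{\frac{2k}{m+2k}},\qquad p_t^k=\prod_{i=1}^m\big(1+s_k(1-2\ell_{ti}/M)\big).$$
Suppose that the digits of task $t$ are independent and fair under $\mu$. Then $p_t^k\mu$ is a probability distribution, under which each of these digits equals $\xi_{ti}$ with probability $(1+s_k)/2$. Consequently,
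$$\mathrm{KL}(p_t^k\mu\|\mu)=m\sum_{l\ge1}\frac{s_k^{2l}}{2l(2l-1)}\le-\frac m2\log(1-s_k^2)\le k,\tag{22}$$
$$\sum_{i=1}^m\Big(\frac M2-\langle p_t^k\mu,\ell_{ti}\rangle\Big)=\frac{Mms_k}2=M\sqrt{\frac{mk}2}\Big(1+\frac{2k}m\Big)^{-1/2}.\tag{23}$$

(a) Let $k_1=V^2/\Gamma$ and $k_2=L^2/k_1$, so that $k_1\le V^2\le L\le k_2$. Choose $q\in[0,1]$ with $(1-q)k_1+qL=V^2$. Then
$$(1-q)k_1+qk_2=V^2+\frac{L(V^2-k_1)}{k_1}=D^2,\qquad(1-q)\sqrt{k_1}+q\sqrt{k_2}=\frac{V^2}{\sqrt{k_1}}=W .$$
Define
$$\rho_t^*=\big((1-q)p_t^{k_1}+q\,p_t^{k_2}\big)\mu_t,$$
where $\mu_t=\bar\rho_{t-1}$ for condition (I) and $\mu_t=\pi$ for condition (II). By induction, the density of $\mu_t$ depends only on the digits of earlier tasks, so Eqs. (22)–(23) apply. Also, $\rho_t^*$ depends only on the bits $\xi_{si}$ with $s\le t$.

Convexity gives $\mathrm{KL}(\rho_t^*\|\mu_t)\le D^2$, so the required condition holds. By Eq. (23), the expected regret on each task is at least $M\sqrt{m/2}\,W(1+2k_2/m)^{-1/2}$. This is the claimed bound, since $k_2=L^2\Gamma/V^2$.

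It remains to check the task similarity. Under (I), use the convexity of $f_t$ and apply Proposition 2(a) to each component:
$$J_t\le(1-q)k_1+q\big(t\log t-(t-1)\log(t-1)\big).$$
Summing over $t\ge2$ gives $\sum_tJ_t\le T((1-q)k_1+qL)=TV^2$.

Under (II), take the reference distribution $(1-q)\pi+\frac qT\sum_sp_s^{k_2}\pi$. By joint convexity of the KL-divergence, each $\rho_t^*$ has divergence at most $(1-q)k_1+qL=V^2$ from it.

(b) Let $\rho_t^*=p_1^{D^2}\pi$ for every $t$. The task similarity is zero, and (I) holds by Eq. (22). The expected regret is given by Eq. (23) with $k=D^2$ on the first task, and is zero on the others.

(c) Let $\rho_t^*=\big(\prod_{s=1}^Tp_s^{D^2/T}\big)\pi$ for every $t$. The task similarity is zero, and (II) holds by Eq. (22) and independence of the digits. The comparators are hidden, so they reveal nothing about future bits. Eq. (23) with $k=D^2/T$ gives the expected regret on every task. □
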